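# CONVERGENCE OF NEWTON'S METHOD FOR HOLOMORPHIC SYSTEMS AT ZEROS WHERE THE RANK DROPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask at which singular zeros of a holomorphic system of $n$ equations in $m$ unknowns Newton's method is locally convergent. By this we mean that the sequences starting in a dense subset of a small ball stay near the zero and converge. For a square system with an isolated zero, this happens if and only if, in suitable local coordinates, all equations are weighted homogeneous of the same degree. For underdetermined systems with an isolated singular zero and a generically transversal critical set, this condition is necessary, and it is sufficient after a change of unknowns. For $2\le n\le 2m-2$, almost every perturbation of arbitrarily high order destroys local convergence at a singular zero. For $n\ge 2m-1$, the Moore–Penrose iteration converges from a full ball around a generic singular zero. Finally, let $n\ge m\ge2$, and consider translation invariant iterations, with or without memory, that are rational over $\mathbb C$ in finitely many derivatives at finitely many nearby points. No such iteration is locally convergent both at generic regular zeros and at generic singular zeros with a prescribed jet.

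*Mathematics subject classification:* 65H10, 49M15, 32S05.

*Key words:* Newton's method, Singular zero, Moore–Penrose inverse, Weighted homogeneous system, Rational iteration.

## 1. Introduction

Let $U\subseteq\mathbb C^m$ be open and let $f:U\to\mathbb C^n$ be holomorphic. Newton's method for the system $f(x)=0$ is

$$x_{k+1}=N_f(x_k),\qquad N_f(x)=x-f'(x)^\dagger f(x), \tag{1.1}$$

where $\dagger$ denotes the Moore–Penrose inverse. Its local convergence theorems share one conclusion: sequences that start in a small ball around a zero remain in a prescribed ball and converge. The hypothesis has been weakened from an invertible derivative to a surjective or injective one (see [4]), and then to a derivative of constant rank, by Dedieu and Kim [3] and by Xu and Li [23]. Zeng [24] treats semiregular zeros by truncating the derivative to a known rank.

In one variable no such hypothesis is needed. At a zero of any multiplicity $d\ge2$, Newton's method converges from a disc with ratio $1-1/d$; this goes back to Schröder [20]. It is natural to ask how far the conclusion extends beyond constant rank in several variables.

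The theory of singular zeros gives results of another form. Under regularity assumptions on higher derivatives, Reddien [17], Griewank [8] and Izmailov, Kurennoy and Solodov [12] prove convergence from cones or starlike domains. The Newton correction usually has poles along the critical set [9], and Griewank and Osborne [10] found zeros near which the iteration diverges or is chaotic. Deflation and related methods [7, 13, 14] restore fast convergence by first determining a rank. Closest to our question is the work of Riaza and Zufiria [18] on weak singularities, at which the vector field of the continuous Newton method extends smoothly.

In this paper we obtain three kinds of results.

1. **Classification.** At an isolated zero of a square system, Newton's method is locally convergent exactly when, in some local coordinates $y$,
$$f=\sum_{\alpha_1/d_1+\cdots+\alpha_m/d_m=1}c_\alpha y^\alpha,\qquad c_\alpha\in\mathbb C^m,$$
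with positive integers $d_j$. The multiplicity is then $d_1\cdots d_m$, and the ratio of convergence is $1-1/\max d_j$ for almost every nearby initial point (Theorem 3.1). Theorem 3.2 treats the continuously extended Newton operator at nonisolated zeros of square systems. Theorem 3.3 treats isolated singular zeros of underdetermined systems, under a transversality hypothesis and up to a change of unknowns.

2. **A threshold for the number of equations.** For $2\le n\le2m-2$, no finite jet at a singular zero guarantees local convergence. For $n\ge2m-1$, a generic singular 2-jet does (Theorem 3.4).

3. **An obstruction for rational methods.** For $n\ge m\ge2$, a translation invariant method that is rational over $\mathbb C$ and locally convergent at generic regular zeros fails to be so at generic singular zeros with any given jet (Theorem 4.1). Higher derivatives, additional nearby evaluation points and memory are all allowed.

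The last two results are a local counterpart of a known global phenomenon. McMullen [16] proved that no purely iterative rational algorithm is generally convergent for polynomials of degree at least four, while Shub and Smale [21] constructed one that uses complex conjugation. The obstruction found here has a different cause and is absent in one variable. Our negative results concern balls, and they are compatible with convergence from large starlike subsets.

Section 2 contains the notions and lemmas. The theorems on Newton's method are proved in Section 3, and the obstruction in Section 4. Section 5 gives explicit criteria and a remedy for double zeros.

## 2. Notions and Preliminary Results

We use the standard Hermitian norms and write $\mathbf B(\xi,R)$ for an open ball. Put

$$Z=f^{-1}(0),\qquad \Sigma=\{x\in U:\operatorname{rank}f'(x)<\min\{m,n\}\},\qquad \delta_f(x)=f'(x)^\dagger f(x).$$

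A zero is *singular* if it lies in $\Sigma$, and *regular* otherwise. The correction $\delta_f$ is continuous on $U\setminus\Sigma$. We say that it is *bounded at* $\xi$ if it is bounded on $\mathbf B(\xi,R)\setminus\Sigma$ for some $R>0$. In proofs we take $\xi=0$, and $C$ denotes various constants.

**Definition 2.1.** *Newton's method is locally convergent at $\xi\in Z$ if for every small $R>0$ there is $R_0>0$ such that, for all $x_0$ in a dense subset of $\mathbf B(\xi,R_0)$, the sequence (1.1) lies in $\mathbf B(\xi,R)$ and converges to a point of $Z$.*

**Remark 2.1.** By continuity, local convergence implies that $\delta_f$ is bounded at $\xi$. If $\delta_f$ is not bounded at $\xi$, then every ball around $\xi$ contains nonempty open sets that one step sends arbitrarily far away.

**Definition 2.2.** *The system $f$ is weighted homogeneous at $\xi$, with real weights $w_1,\dots,w_m$, if there is a biholomorphic germ $\chi:(\mathbb C^m,0)\to(\mathbb C^m,\xi)$ such that every monomial $y^\alpha$ of every component of $g=f\circ\chi$ satisfies $\sum_jw_j\alpha_j=1$. Equivalently,*

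$$g'(y)Wy=g(y),\qquad W=\operatorname{diag}(w_1,\dots,w_m). \tag{2.1}$$

All components must have the same weighted degree. This property is preserved by invertible linear combinations of the equations.

The matrices of rank $\min\{m,n\}-1$ form a manifold of codimension $|m-n|+1$. We call $a\in\Sigma$ a *transversal point* if $f'(a)$ lies in this manifold and the map $f'$ is transversal to it at $a$. Let $Q$ be the orthogonal projection onto $(\operatorname{im}f'(a))^\perp$. Transversality means that

$$h\longmapsto Qf''(a)(h,\cdot)\big|_{\ker f'(a)} \tag{2.2}$$

maps $\mathbb C^m$ onto $\operatorname{Hom}(\ker f'(a),(\operatorname{im}f'(a))^\perp)$.

The first lemma collects the classical height bound for maximal minors and a theorem of Buchsbaum and Rim; see [6, Chapter 10 and Appendix A2.6].

**Lemma 2.1.** *Let $\mathcal O$ be a ring of convergent or formal complex power series. Let $A:\mathcal O^q\to\mathcal O^p$, $p\le q$, be a matrix whose maximal minors generate a proper ideal. Every minimal prime of this ideal has height at most $q-p+1$. If the ideal has height $q-p+1$, then $\operatorname{coker}A$ is Cohen–Macaulay. In that case the support of each nonzero element of $\operatorname{coker}A$ has codimension $q-p+1$.*

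The next two lemmas concern holomorphic vector fields $v$ that satisfy

$$f'(x)v(x)=f(x). \tag{2.3}$$

The local flow $\varphi_t$ of such a field satisfies $f\circ\varphi_t=e^tf$, so it preserves both $Z$ and $\Sigma$. For one function with an isolated critical point, (2.3) is the hypothesis of K. Saito's theorem on quasihomogeneity [19].

**Lemma 2.2.** *Suppose that (2.3) holds near $0$ and that $v(0)=0$. Let $w_1,\dots,w_m$ be the eigenvalues of $v'(0)$. In suitable formal coordinates, every monomial $y^\alpha$ of $f$ satisfies $\sum_jw_j\alpha_j=1$. If all $\operatorname{Re}w_j>0$, the coordinates can be chosen convergent.*

*Proof.* The Poincaré–Dulac theorem [11, Sections 4 and 5] gives formal coordinates in which $v=S+T$. Here $S=\sum_jw_jy_j\partial_j$, the field $T$ commutes with $S$, and the linear part of $T$ is nilpotent. The coordinates can be chosen convergent if all $\operatorname{Re}w_j>0$. On power series truncated at any degree, $S$ is diagonal and $T$ is nilpotent. Hence $(S+T)f=f$ implies $Sf=f$. □

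**Lemma 2.3.** *Suppose that $m=n$, that $\det f'\not\equiv0$ near $0$, and that (2.3) holds with $v(0)=0$. Then $f$ is weighted homogeneous at $0$ with rational weights, which are the eigenvalues of $v'(0)$.*

*Proof.* Since $v(0)=0$, the maps $\varphi_t$ are defined on a common neighborhood of $0$ when $t$ ranges over a bounded set. The germ $\psi=\varphi_{2\pi i}$ satisfies $f\circ\psi=f$.

By Gabrielov's theorem [1, Theorem 3.14], the number of connected components of a fiber of $f$ in a fixed small closed ball has a uniform bound $q_0$. For small $x\notin\Sigma$, the points $x,\psi(x),\dots,\psi^{q_0}(x)$ are isolated points of one fiber, so two of them coincide. Thus finitely many analytic sets $\{\psi^i=\psi^j\}$, $i\ne j$, cover a nonempty open set. It follows that $\psi^q=\mathrm{id}$ for some $q\ge1$.

We now use H. Cartan's averaging [2]. Put $W=v'(0)$ and

$$h(x)=\frac1{2\pi q}\int_0^{2\pi q}e^{-isW}\varphi_{is}(x)\,ds.$$

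Then $h'(0)=I$. Since $e^{2\pi iqW}=I$, the matrix $W$ is diagonalizable with rational eigenvalues, and the integrand is periodic. Periodicity gives $h\circ\varphi_{is}=e^{isW}h$. In the coordinates $y=h(x)$ the field $v$ is therefore $Wy$. Diagonalizing $W$ turns (2.3) into (2.1). □

**Lemma 2.4.** *If $a$ is a transversal point and $\delta_f$ is bounded at $a$, then $f(a)\in\operatorname{im}f'(a)$.*

*Proof.* Near $a$, the set $\Sigma$ is a proper submanifold. If $n\le m$, then $f'(x)\delta_f(x)=f(x)$ off $\Sigma$, and we pass to the limit along a subsequence.

Let $n>m$, let $e$ span $\ker f'(a)$, and suppose that $\nu=Qf(a)\ne0$. By (2.2) there are $h,h_1$ with $f''(a)(h,e)+f'(a)h_1=\nu$. For $x=a+th$ and $t\downarrow0$,

$$f'(x)(e+th_1)=t\nu+O(t^2). \tag{2.4}$$

In particular, $f'(x)$ is injective for small $t>0$. The vector $f(x)-f'(x)\delta_f(x)$ is orthogonal to (2.4). Divide by $t$ and pass to a subsequence along which $\delta_f(x)$ has a limit $b$. We obtain

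$$0=\langle f(a)-f'(a)b,\nu\rangle=\|\nu\|^2,$$

a contradiction. □

## 3. Convergence Theorems

We use the known fact that, near a regular zero, Newton's method is locally convergent from every initial point, with quadratic rate; see [3, 4, 23]. We begin with square systems.

**Theorem 3.1.** *Let $m=n$ and let $\xi$ be an isolated zero of $f$. The following are equivalent.*

(a) *Newton's method is locally convergent at $\xi$.*

(b) *The correction $\delta_f$ is bounded at $\xi$.*

(c) *The system $f$ is weighted homogeneous at $\xi$ with weights $1/d_1,\dots,1/d_m$, where the $d_j$ are positive integers.*

*In this case $\xi$ has multiplicity $d_1\cdots d_m$, and $\dim\ker f'(\xi)$ is the number of $j$ with $d_j>1$. If, moreover, $\xi$ is singular and $\theta=1-1/\max_jd_j$, then for almost every $x_0$ near $\xi$ all $f'(x_k)$ are invertible and*

$$\lim_{k\to\infty}\theta^{-k}(x_k-\xi)\quad\text{exists and is not zero.} \tag{3.1}$$

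*Proof.* Since the zero is isolated, $f$ is a finite map germ and $\det f'\not\equiv0$. Remark 2.1 gives (a)⇒(b).

Assume (b). By Riemann's extension theorem, $f'^{-1}f$ extends to a holomorphic field $v$ satisfying (2.3). Its flow preserves $Z$, so $v(0)=0$. Lemma 2.3 gives (2.1). The map $g=f\circ\chi$ does not vanish identically on the $y_j$-axis, so it contains a pure power $y_j^{d_j}$. Hence $w_j=1/d_j$, which proves (c).

Assume (c), and put $D=d_1\cdots d_m$. The substitution $y_j=u_j^{D/d_j}$ has degree $D^{m-1}$. It turns $g$ into a homogeneous map of degree $D$, whose zero has multiplicity $D^m$. So $\xi$ has multiplicity $D$.

Let $y'$ denote the variables with $d_j>1$. They do not occur in linear terms. The other variables occur only in linear terms, and their coefficient vectors are independent because the zero is isolated. This gives the formula for the kernel. It also shows that $\det g'(y)$ depends only on $y'$.

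It remains to prove (a) and (3.1) when $\xi$ is singular. The field defined by $v(\chi(y))=\chi'(y)Wy$ equals $\delta_f$ off $\Sigma$. Put $\widetilde N=\chi^{-1}\circ(\mathrm{id}-v)\circ\chi$. Taylor's formula gives $\chi(y)-\chi'(y)Wy=\chi(y-Wy)+O(\|Wy\|^2)$, and hence

$$\widetilde N(y)=y-Wy+O(\|Wy\|^2). \tag{3.2}$$

Thus $\|\widetilde N(y)\|\le(\theta+C\|y\|)\|y\|$. Every sufficiently small ball $B$ around $0$ is mapped into itself, and $y_k=\widetilde N^k(y_0)$ satisfies $\|y_k\|\le C\theta^k\|y_0\|$ for $y_0\in B$.

By (3.2), the $y'$-component of $\widetilde N^k$ is a submersion at $0$. Therefore $(\det g')\circ\widetilde N^k\not\equiv0$ on $B$ for each $k$. Outside a countable union of proper analytic subsets of $B$, the points $\chi(y_k)$ avoid $\Sigma$ and form the Newton sequence. This proves (a).

Finally, $\Lambda=(I-W)/\theta$ is diagonal with entries in $[0,1]$, and one entry equals $1$. We have

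$$\theta^{-k}y_k=\Lambda^ky_0+\sum_{j<k}\Lambda^{k-1-j}\theta^{-j-1}\rho_j,\qquad \|\rho_j\|\le C\theta^{2j}\|y_0\|^2.$$

The right side converges uniformly on $B$. Its limit is a holomorphic function of $y_0$ with derivative $\lim\Lambda^k\ne0$ at the origin. It is therefore nonzero almost everywhere, and (3.1) follows. □

**Remark 3.1.** The requirement that sequences stay near $\xi$ cannot be omitted. For $f(x,y)=(x,y^2+x^3)$ and $y\ne0$ we have $N_f(x,y)=(0,\,y/2+x^3/y)$. All these initial points give sequences that converge to $0$, but (b) fails.

The next theorem allows nonisolated zeros. A fixed point is *stable* if orbits that start sufficiently close to it remain in any prescribed neighborhood.

**Theorem 3.2.** *Let $m=n$, let $\xi\in Z$, and suppose that $\det f'\not\equiv0$ near $\xi$. The restriction of $N_f$ to $U\setminus\Sigma$ has a continuous extension near $\xi$, with $\xi$ as a stable fixed point, if and only if $f$ is weighted homogeneous at $\xi$ with nonnegative weights. In that case every orbit of the extension that starts near $\xi$ converges to a zero of $f$.*

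*Proof.* A continuous extension $N$ is holomorphic. If it fixes $0$, then Lemma 2.3 applies to $v=\mathrm{id}-N$. If $0$ is stable, Cauchy's estimates show that the powers of $N'(0)$ are bounded. Hence $|1-w_j|\le1$, and $w_j\ge0$.

Conversely, suppose that (2.1) holds with $w_j\ge0$. Every variable occurs in $g$, since $\det g'\not\equiv0$, so $w_j\le1$. As before, we obtain an extension satisfying (3.2). Let $1-\theta$ be the least positive weight. Then

$$\|Wy_{k+1}\|\le(\theta+C\|Wy_k\|)\|Wy_k\|,\qquad \|y_{k+1}-y_k\|\le C\|Wy_k\|.$$

For small $y_0$ the orbit has length at most $C\|y_0\|$, and its limit satisfies $Wy=0$. By (2.1) the limit is a zero. □

We turn to underdetermined systems, for which $\delta_f$ is in general not holomorphic. In the following proof, Step 1 follows the standard method of lifting vector fields to complete intersections [15], and Step 2 adapts Saito's analysis of weights [19].

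**Theorem 3.3.** *Let $2\le n<m$. Suppose that $\xi$ is an isolated point of $Z\cap\Sigma$ and that the transversal points are dense in $\Sigma$ near $\xi$. The following are equivalent.*

(a) *For some biholomorphic germ $\chi$ with $\chi(0)=\xi$, Newton's method for $f\circ\chi$ is locally convergent at $0$.*

(b) *The correction $\delta_f$ is bounded at $\xi$.*

(c) *The system $f$ is weighted homogeneous at $\xi$ with positive weights.*

*Proof.* Off $\Sigma$, the vector $\delta_f(x)$ is the shortest solution of $f'(x)h=f(x)$. So (b) is invariant under changes of unknowns, and (a) implies (b).

Assume (c). Every variable occurs in $g=f\circ\chi$, since otherwise an axis would consist of singular zeros. Hence $0<w_j\le1$. By (2.1), $\delta=\delta_g(y)$ is the orthogonal projection of $Wy$ onto $(\ker g'(y))^\perp$. For $\Phi(y)=\langle Wy,y\rangle$ we obtain

$$\Phi(y-\delta)=\Phi(y)-2\|\delta\|^2+\langle W\delta,\delta\rangle\le\Phi(y)-\|\delta\|^2.$$

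Every Newton sequence for $g$ that starts near $0$ thus stays near $0$, and $g(y_k)=g'(y_k)\delta_g(y_k)\to0$. Either $y_k\to0$, or the sequence has a nonzero cluster point. Such a point is a regular zero, so the sequence converges to a zero in this case too. This proves (a).

We now prove (b)⇒(c).

*Step 1: a solution of (2.3).* Let $\mathcal M$ be the cokernel of the sheaf map $f':\mathcal O^m\to\mathcal O^n$. By hypothesis, $\Sigma$ has pure codimension $m-n+1$ near $0$.

Near a transversal point, holomorphic row and column operations reduce $f'$ to the direct sum of $I_{n-1}$ and a row $(b_1,\dots,b_{m-n+1})$. The $b_j$ have independent differentials and define $\Sigma$. There $\mathcal M$ is the sheaf of holomorphic functions on the manifold $\Sigma$. The class of $f$ is a function that vanishes at $x$ exactly when $f(x)\in\operatorname{im}f'(x)$. By Lemma 2.4, this class is zero near every transversal point close to $0$.

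The support of the class of $f$ is therefore nowhere dense in $\Sigma$. By Lemma 2.1, its germ at $0$ is zero. This gives a holomorphic solution $v$ of (2.3). Its flow preserves $Z\cap\Sigma$, so $v(0)=0$.

*Step 2: positivity of the weights.* Let $r=\operatorname{rank}f'(0)$ and $c=n-r\ge1$. After a linear change of equations and a change of unknowns,

$$f(u,y)=(u,G(u,y)),\qquad u\in\mathbb C^r,\quad G'(0)=0.$$

Put $G_0=G(0,\cdot)$.

If $c=1$, the Morse lemma with parameters writes $G$ as $\sum_j(y''_j)^2+\widetilde G(u,y')$, where $\widetilde G(0,\cdot)$ has order at least three. Setting $y''=0$ in (2.3) gives a solution of (2.3) for $(u,\widetilde G)$ that vanishes at $0$. It suffices to treat this smaller system, since the variables $y''$ can be given the weight $1/2$. So for $c=1$ we may assume that $G_0$ has order at least three.

The $u$-component of $v$ is $u$. Hence $v$ restricts to a field $v_0$ on $\{u=0\}$ with $G_0'v_0=G_0$. The eigenvalues of $v'(0)$ are $1$, repeated $r$ times, and those of $v_0'(0)$. Let $\omega_j$ be the real parts of the latter. It suffices to show that all $\omega_j>0$, because Lemma 2.2 then gives (c) on taking real parts.

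Apply the formal part of Lemma 2.2 to $G_0$. In the resulting coordinates, each monomial of $G_0$ satisfies $\sum_j\omega_j\alpha_j=1$. Since $0$ is isolated in $Z\cap\Sigma$, the components of $G_0$ and the $c\times c$ minors of $G_0'$ generate an ideal of finite codimension. This property survives formal changes of coordinates and restriction to coordinate subspaces. Lemma 2.1 therefore yields the following rule.

> If $G_0$ vanishes on a coordinate subspace of dimension $s\ge1$, then at least $s+c-1$ of the derivatives $\partial_jG_0$ do not vanish identically on it.

Put $I=\{j:\omega_j\le0\}$ and $J=\{j:\omega_j\ge1\}$, and suppose that $I\ne\emptyset$.

Let $c\ge2$. On the subspace $\mathbb C^I$, the map $G_0$ vanishes, and so does $\partial_jG_0$ for $j\notin J$. Hence $|J|>|I|$. Since $G_0$ has no linear terms, it also vanishes on $\mathbb C^J$, and so does $\partial_jG_0$ for $j\notin I$. Hence $|I|>|J|$, a contradiction.

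Let $c=1$. If $i\in I\cup J$, then $G_0$ vanishes on the $y_i$-axis. By the rule, it contains a monomial $y_i^ay_j$, and $a\ge2$. Choose $i$ with $\omega_i$ least. Then $\omega_j=1-a\omega_i\ge1-2\omega_i\ge1$. Repeating the argument with $j$ gives an index $l$ with

$$\omega_l\le1-2\omega_j\le4\omega_i-1<\omega_i.$$

This is again a contradiction, and the proof is complete. □

**Remark 3.2.** The transversality hypothesis cannot be dropped. Let $G$ be a function with an isolated critical point at $0$ and $G(0)=0$ that is not weighted homogeneous in any coordinates. For $f(u,y)=(u,G(y))$, the correction is bounded by the Łojasiewicz gradient inequality [1]. However, (2.3) would put $G$ in its Jacobian ideal, which is impossible by [19].

For $n\ge m$, we call a zero $\xi$ a *cross-cap* if $\ker f'(\xi)$ is spanned by one unit vector $e$ and

$$f''(\xi)(h,e)\notin\operatorname{im}f'(\xi)\qquad\text{for all }h\ne0. \tag{3.3}$$

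This is Whitney's condition [22]. It requires an injective map from $\mathbb C^m$ to a cokernel of dimension $n-m+1$, so it can hold only if $n\ge2m-1$. In that range it holds for an open dense set of 2-jets of singular zeros.

**Theorem 3.4.** *Let $\xi$ be a singular zero of $f$.*

(i) *Let $2\le n\le2m-2$ and $K\ge2$. For almost every polynomial map $p$ having only terms of degrees $K$ and $K+1$ in $x-\xi$, the correction $\delta_{f+p}$ is not bounded at $\xi$. In particular, Newton's method for $f+p$ is not locally convergent at $\xi$.*

(ii) *Let $n\ge2m-1$ and let $\xi$ be a cross-cap. There are $R_0,C>0$ such that, for every $x_0\in\mathbf B(\xi,R_0)$,*

$$\|x_k-\xi\|\le C\,2^{-k}\|x_0-\xi\|,\qquad k=0,1,\dots. \tag{3.4}$$

*Proof.* (i) For $x\ne0$, the map $p\mapsto(p(x),p'(x))$ is onto. To see this, multiply affine maps by $\lambda^K$, where $\lambda$ is a linear form with $\lambda(x)\ne0$. By the parametric transversality theorem, for almost every $p$ the map

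$$x\longmapsto\big((f+p)(x),(f+p)'(x)\big),\qquad x\in U\setminus\{0\},$$

is transversal to all the manifolds

$$S_i=\{(b,A):\operatorname{rank}A=\min\{m,n\}-i\},\qquad S'=\{(b,A)\in S_1:b\in\operatorname{im}A\}.$$

The codimension of $S_1$ is $c=|m-n|+1$, and $c\le m-1$ by hypothesis. The manifolds $S'$ and $S_i$, $i\ge2$, have larger codimension.

The critical set of $f+p$ contains $0$. By Lemma 2.1, each of its components has dimension at least $m-c\ge1$. Hence $0$ is a limit of points $a\ne0$ that are mapped into $S_1\setminus S'$. These are transversal points, and by Lemma 2.4 the correction is not bounded at any of them.

(ii) Write $x=u+te$ and $h=h_0+\eta e$, with $u,h_0\perp e$. Since $f'(0)$ is injective on $e^\perp$, for small $x$ we have

$$\|h_0\|\le C\big(\|f'(x)h\|+\|x\|\,|\eta|\big).$$

Let $Q$ be the projection onto $(\operatorname{im}f'(0))^\perp$. Then

$$Qf'(x)h=\eta\,Qf''(0)(x,e)+O\big(\|x\|\|h_0\|+\|x\|^2|\eta|\big).$$

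By (3.3), this gives $\|x\||\eta|\le C(\|f'(x)h\|+\|x\|\|h_0\|)$. Combining the two bounds, we obtain

$$\|h_0\|+\|x\|\,|\eta|\le C\|f'(x)h\|. \tag{3.5}$$

Thus $f'(x)$ is injective for small $x\ne0$, and $N_f(x)=f'(x)^\dagger\big(f'(x)x-f(x)\big)$. Since $f'(x)e=f''(0)(x,e)+O(\|x\|^2)$, we have

$$f'(x)x-f(x)=\tfrac12f''(0)(x,x)+O(\|x\|^3)=\tfrac t2f'(x)e+b,$$

where $\|b\|\le C\|x\|(\|u\|+\|x\|^2)$. Therefore $N_f(x)=\frac t2e+f'(x)^\dagger b$.

Apply (3.5) to $h=f'(x)^\dagger b$, for which $\|f'(x)h\|\le\|b\|$. Writing $N_f(x)=u_++t_+e$, we find

$$|t_+-t/2|\le C_1(\|u\|+\|x\|^2),\qquad \|u_+\|\le C_1\|x\|^2.$$

In the norm $\|x\|_*=|t|+2C_1\|u\|$ this gives

$$\|N_f(x)\|_*\le\big(\tfrac12+C\|x\|_*\big)\|x\|_*,$$

which also holds at $x=0$. The iterates decrease geometrically, so the product $\prod_k(1+2C\|x_k\|_*)$ is bounded. This proves (3.4). □

## 4. Rational Iterations

We now show that, for $n\ge m\ge2$, the failure at singular zeros is shared by a wide class of methods that use only complex arithmetic. Write $j^lf(y)=(f(y),f'(y),\dots,f^{(l)}(y))$.

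**Definition 4.1.** *A rational iteration is given by integers $p\ge r\ge1$ and $l\ge0$, and by quotients $R_r,\dots,R_{p-1}$ of complex polynomial maps by complex polynomials. From a state $z=(z_1,\dots,z_r)\in(\mathbb C^m)^r$ it computes $y_i=z_i$ for $i\le r$, and then*

$$y_{i+1}=y_1+R_i\big(y_2-y_1,\dots,y_i-y_1,\ j^lf(y_1),\dots,j^lf(y_i)\big),\qquad r\le i<p. \tag{4.1}$$

*The next state $F(f,z)$ consists of $r$ of the points $y_1,\dots,y_p$, with fixed indices. A step is defined if no denominator vanishes.*

*The iteration is locally convergent at a zero $\xi$ if for every small $R>0$ there is $R_0>0$ with the following property. For a dense set of initial states in $\mathbf B(\xi,R_0)^r$, all steps are defined, all computed points lie in $\mathbf B(\xi,R)$, and the states converge to $(\xi,\dots,\xi)$.*

For square systems, this class contains Newton's method with any constant damping, the methods of Chebyshev and Halley, multistep methods with frozen derivatives, and secant methods based on divided differences. The form (4.1) expresses translation invariance:

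$$y_i\big(f(\cdot-a),\,z_1+a,\dots,z_r+a\big)=y_i(f,z)+a. \tag{4.2}$$

Let $\mathcal P$ be the space of polynomial maps $\mathbb C^m\to\mathbb C^n$ of degree at most $D$, and let $\mathcal P_0=\{f\in\mathcal P:f(0)=0\}$.

**Theorem 4.1.** *Let $n\ge m\ge2$, $K\ge1$ and $D\ge K+p(l+1)$. Suppose that a rational iteration is locally convergent at $0$ for a Zariski dense set of systems in $\mathcal P_0$. Let $f_0$ be any holomorphic system with a singular zero at $0$, and put*

$$\mathcal A=\{f\in\mathcal P:j^Kf(0)=j^Kf_0(0)\}.$$

*Then the systems in $\mathcal A$ for which the iteration is locally convergent at $0$ lie in a proper algebraic subset of $\mathcal A$.*

The idea is that evaluations away from the zero cannot reveal its jet. This forces the iteration to depend holomorphically on $f$, including in directions that leave $\mathcal A$. The singular zero is then a fixed point with a multiplier equal to one.

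*Proof.* Suppose that the set $\mathcal C$ of these systems is Zariski dense in $\mathcal A$. Put $X=\mathcal P\times\mathbb C^{mr}$ and $M=\mathcal A\times\mathbb C^{mr}$. The step is defined on a Zariski open set $O\subseteq X$ that meets $M$. So each $y_i$ is a rational map on $X$, and it has a rational restriction $\eta_i$ to $M$. A rational function on an affine space is holomorphic near a point exactly when its reduced denominator does not vanish there.

*Step 1: there is $g\in\mathcal C$ such that all $\eta_i$ are holomorphic near $(g,0)$.*

Write a component of $\eta_i$ as $a/b$, with coprime polynomials on $M$. The set $\{a=b=0\}$ has codimension at least two. So does its fiber over $g$, for all $g$ outside a proper algebraic subset of $\mathcal A$. Choose $g\in\mathcal C$ outside these subsets for all components of all $\eta_i$.

Local convergence gives $|a(g,z)|\le R|b(g,z)|$ on a dense subset of a neighborhood of $z=0$, and hence on the whole neighborhood. If $b(g,0)=0$, then $a(g,\cdot)$ and $b(g,\cdot)$ vanish on a common hypersurface, contrary to the choice of $g$. Thus $b(g,0)\ne0$.

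Fix a connected neighborhood $V\subseteq M$ of $(g,0)$ on which all $\eta_i$ are holomorphic, and put

$$E_i=\bigcup_{j\le i}\{\eta_j=0\}\subseteq V.$$

*Step 2: each $y_i$ is holomorphic on a neighborhood of $V$ in $X$, and $E_i$ has codimension at least two in $V$.*

For $i\le r$ this is clear, since $m\ge2$. Assume it for all indices up to $i$, where $r\le i<p$, and take $(f^*,z^*)\in V\setminus E_i$. Choose a linear form $\lambda$ that vanishes at none of the points $y_j(f^*,z^*)$, $j\le i$. For $(f,z)\in X$ near $(f^*,z^*)$, put

$$\omega(x)=\prod_{j\le i}\lambda\big(x-y_j(f,z)\big)^{l+1}.$$

Then $\omega(0)\ne0$. Let $q$ be the Taylor polynomial of degree $K$ of $(f_0-f)/\omega$ at $0$, and define

$$\pi(f,z)=(f+\omega q,\ z).$$

The system $f+\omega q$ has degree at most $D$ and the same $K$-jet as $f_0$. If $f\in\mathcal A$, then $q=0$. Thus $\pi$ is a local holomorphic retraction of $X$ onto $M$.

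The systems $f$ and $f+\omega q$ have the same $l$-jets at $y_1,\dots,y_i$. For $(f,z)\in O$, the recursion (4.1) therefore produces the same points $y_1,\dots,y_{i+1}$ for both systems. Hence

$$y_{i+1}=\eta_{i+1}\circ\pi\qquad\text{near }(f^*,z^*). \tag{4.3}$$

In particular, $y_{i+1}$ is holomorphic near $(f^*,z^*)$ in $X$.

It follows that the reduced denominator of a component of $y_{i+1}$ can vanish on $V$ only inside $E_i$. The zero set of a holomorphic function on $V$ is empty or has codimension at most one. So the denominator has no zero on $V$, which is the first assertion for $i+1$.

Differentiating (4.2) with respect to $a$ shows that $y_{i+1}$ is a submersion wherever it is holomorphic. By (4.3), $\eta_{i+1}$ is a submersion on $V\setminus E_i$. Its zero set there has codimension $m\ge2$. This completes the induction.

*Step 3: the contradiction.*

By Step 2, $F$ is holomorphic near $(g,0)$ in $X$. The set of $f\in\mathcal P_0$ for which $F$ is holomorphic near $(f,0)$ is thus nonempty and Zariski open. If the iteration is locally convergent at $0$ for such an $f$, then $F(f,0)=0$. By the density hypothesis, $F(f,0)=0$ for all $f\in\mathcal P_0$ near $g$.

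Choose $e\ne0$ with $g'(0)e=0$, and put $\mathbf e=(e,\dots,e)$. The system $f_t=g-g(te)$ vanishes at $te$. By (4.2),

$$F(f_t,t\mathbf e)=t\mathbf e$$

for small $t$. Since $f_t=g+O(t^2)$, differentiation at $t=0$ gives

$$\partial_zF(g,0)\,\mathbf e=\mathbf e. \tag{4.4}$$

Now choose $R$ so small that $F(g,\cdot)$ is holomorphic near the closure of $\mathbf B(0,R)^r$. By local convergence and continuity, all its iterates map $\mathbf B(0,R_0)^r$ into that closure. They converge to $0$ on a dense set, and hence locally uniformly, by Montel's theorem. Therefore $(\partial_zF(g,0))^k\to0$, which contradicts (4.4). □

**Remark 4.1.** The hypothesis $m\ge2$ is needed, as Newton's method in one variable shows. Complex conjugation cannot be admitted either. For $n\ge2m-1$, the correction $(f'^*f')^{-1}f'^*f$ is rational in the data and their conjugates. It gives local convergence at all regular zeros and, by Theorem 3.4, at all cross-caps.

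## 5. Applications

We first record a converse to the convergence theorems under rank hypotheses. It follows from Theorem 3.4(i) and the regular case.

**Corollary 5.1.** *Let $2\le n\le2m-2$ and $\xi\in Z$. There is an integer $K$ such that Newton's method is locally convergent at $\xi$ for every holomorphic system with the same $K$-jet as $f$ if and only if $f'(\xi)$ has full rank.*

The perturbations in Theorem 3.4(i) can be arbitrarily small. In this range of dimensions, a finite jet together with strict Lipschitz bounds can therefore never certify a ball of convergence around a singular zero. A condition that is unstable under perturbation, such as the constant rank hypothesis of [3, 23], is unavoidable.

Theorem 3.1 gives explicit tests.

**Corollary 5.2.** *Let $m=n$, and let $\xi$ be an isolated zero of multiplicity $\mu$ with $\kappa=\dim\ker f'(\xi)\ge1$.*

(i) *If $\kappa=1$, Newton's method is locally convergent at $\xi$ if and only if some nonzero linear combination of the components of $f$ is the $\mu$-th power of a holomorphic germ at $\xi$.*

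(ii) *If $\mu$ has fewer than $\kappa$ prime factors, counted with multiplicity, Newton's method is not locally convergent at $\xi$.*

(iii) *If Newton's method is locally convergent at $\xi$, then $f'^{-1}f$ extends to a holomorphic map $v$ with $v(\xi)=0$ and $\det v'(\xi)=1/\mu$. In particular, Newton's method for $v$ converges quadratically to $\xi$ from a full ball.*

*Proof.* If $\kappa=1$ and the method is locally convergent, the $d_j$ are $1,\dots,1,\mu$. Then $f\circ\chi$ is an invertible linear image of $(y_1,\dots,y_{m-1},y_m^\mu)$. Conversely, suppose that $f_m=h^\mu$ after a linear change of equations. Then $(f_1,\dots,f_{m-1},h)$ has multiplicity one, so it is a coordinate system, and Theorem 3.1(c) holds. This proves (i).

For (ii), note that $\mu=d_1\cdots d_m$ would be a product of $\kappa$ integers greater than one. For (iii), the eigenvalues of $v'(\xi)$ are the numbers $1/d_j$. □

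Part (iii) extends Schröder's method for multiple roots. As examples, $(y_1^2+y_2^4,\ y_1y_2^2)$ has a zero of multiplicity $8$ at which Newton's method is locally convergent with ratio $3/4$, after any holomorphic change of unknowns. The system $(xy,\ x^2+y^3)$ has $\mu=5$ and $\kappa=2$. No choice of coordinates, and no choice of two generators of its local ideal, makes Newton's method locally convergent at the origin.

By part (i), a double zero of a square system has a ball of convergence only if a linear combination of the equations is a perfect square. Redundant equations remove this restriction, and no rank decision is needed.

**Corollary 5.3.** *Let $m=n$, let $\lambda$ be a linear form, and put $\widehat f=(f,\lambda f):U\to\mathbb C^{2m}$. Newton's method for $\widehat f$ converges quadratically from a full ball around each simple zero of $f$. It satisfies (3.4) on a full ball around each double zero $\xi$ of $f$ for which $\lambda$ does not vanish on $\ker f'(\xi)$.*

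*Proof.* At a zero, $\widehat f'(\xi)h=(f'(\xi)h,\ \lambda(\xi)f'(\xi)h)$. So simple zeros of $f$ are regular zeros of $\widehat f$.

At a double zero, $\ker f'(\xi)$ is spanned by one vector $e$, and $f''(\xi)(e,e)\notin\operatorname{im}f'(\xi)$; see [5]. We have

$$\widehat f''(\xi)(h,e)=\big(f''(\xi)(h,e),\ \lambda(\xi)f''(\xi)(h,e)+\lambda(e)f'(\xi)h\big).$$

If this vector lies in $\operatorname{im}\widehat f'(\xi)$, then $\lambda(e)f'(\xi)h=0$ and $f''(\xi)(h,e)\in\operatorname{im}f'(\xi)$. The first condition makes $h$ a multiple of $e$, and the second then gives $h=0$. Thus $\xi$ is a cross-cap of $\widehat f$, and Theorem 3.4(ii) applies. □
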